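\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\gap}[1]{\textup{\textsc{Gap-RS}}$(#1)$}
\newcommand{\bdd}[1]{\textup{\textsc{RS-BDD}}$(#1)$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{NP-Hardness of Approximate Reed-Solomon Decoding\\ over Large Extension Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every word lies within distance $N-K$ of a Reed-Solomon code of length $N$ and dimension $K$. Gandikota, Ghazi and Grigorescu proved that it is NP-hard to decide whether a word lies within distance $N-K-d$, for $d$ up to $c\log N/\log\log N$. Wan and Zhang recently reached $d=N^{\alpha}$ for every $\alpha<1/2$.

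We prove hardness of approximation, and for larger $d$. Fix a prime $p$ and $0<\epsilon<1/2$, and let $N^\epsilon\le K\le N-N^\epsilon$. Over fields of characteristic $p$ and size $2^{\poly(N)}$, it is NP-hard to distinguish words within distance $N-K-d$ from words at the maximum distance $N-K$, for
\[ d=\Omega_{p,\epsilon}\big(\min\{K,\ N-K,\ N^{1-\epsilon}\}\big). \]
The reduction is deterministic. The code depends only on $N$ and $K$, so preprocessing does not help.

At every constant rate this gives $d=N^{1-\epsilon}$. At rates tending to $1$ and to $0$, respectively, it shows that the nearest codeword problem for Reed-Solomon codes and the polynomial reconstruction problem are NP-hard to approximate within some constant factor greater than $1$ over these fields. Under randomized reductions we reach $d=\Omega(N/\log N)$ at every constant rate.
\end{abstract}

\section{Introduction}

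Given $N$ points in the plane with distinct first coordinates, interpolation finds a polynomial of degree less than $K$ through $K$ of them. In this paper we ask whether an efficient algorithm can do any better when some polynomial is known to pass through many more. This is a question about approximate decoding of Reed-Solomon codes.

Let $\F$ be a finite field and let $\D\subseteq\F$ have $N$ elements. The Reed-Solomon code $RS_{\D,K}\subseteq\F^{\D}$ consists of the restrictions to $\D$ of the polynomials in $\F[x]$ of degree less than $K$. For a word $y\in\F^{\D}$, let $\agr_K(y)$ be the largest number of positions in which $y$ agrees with a codeword. The Hamming distance from $y$ to the code is $\Delta(y,RS_{\D,K})=N-\agr_K(y)$, which is at most $N-K$. Words at distance exactly $N-K$ are called {\em deep holes}.

The Bounded Distance Decoding problem \bdd{d} asks whether $\Delta(y,RS_{\D,K})\le N-K-d$. Guruswami and Vardy \cite{GV05} proved it NP-hard for $d=1$, and showed that this case stays hard when the code may be preprocessed. Gandikota, Ghazi and Grigorescu \cite{GGG18} proved NP-hardness for $d\le c\log N/\log\log N$, at rate about $1/2$ and over fields of size $2^{\poly(N)}$. They asked whether results of this kind hold with preprocessing. Wan and Zhang \cite{WZ26} then reached $d=\lfloor N^\alpha\rfloor$ for every rational $0<\alpha<1/2$, at rate about $1/2$ and over extension fields of size $2^{o(N)}$.

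These theorems separate agreement $K+d$ from agreement $K+d-1$. They do not rule out an algorithm that estimates the distance to within one percent, or one that finds $K+d/2$ agreements whenever $K+d$ exist. We study the following promise problem, whose NO case is as far from the YES case as possible.

\begin{itemize}
\item[] {\bf Problem} {\em Gap decoding of Reed-Solomon codes with parameter $d$} (\gap{d})
\item[] {\bf Input} An explicitly represented finite field $\F$, a set $\D\subseteq\F$ of size $N$, an integer $K<N$, and a word $y\in\F^{\D}$
\item[] {\bf Goal} Answer YES if $\Delta(y,RS_{\D,K})\le N-K-d$, and NO if $y$ is a deep hole
\end{itemize}

In the language of Polynomial Reconstruction, either $K+d$ of the given points lie on a polynomial of degree less than $K$, or no $K+1$ of them do. Hardness of \gap{d} implies hardness of \bdd{d'} for all $1\le d'\le d$.

\subsection{Contributions}

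Our main result covers constant rates as well as rates polynomially close to $0$ or $1$.

\begin{theorem}\label{thm:main}
For every prime $p$ and rational $0<\epsilon<1/2$ there is $\delta>0$ with the following property. Let $K=K(N)$ be computable in time $\poly(N)$, with $N^\epsilon\le K\le N-N^\epsilon$ for all large $N$. Then for all large $N$ one can construct from $N$ alone, in time $\poly(N)$, a Reed-Solomon code $\mathcal{C}_N$ of length $N$ and dimension $K$, over a field of characteristic $p$ and size $2^{\poly(N)}$, such that for
\[ 1\le d\le \delta\cdot\min\{K,\ N-K,\ N^{1-\epsilon}\} \]
the problem \gap{d} on the codes $\mathcal{C}_N$ is NP-hard under deterministic polynomial-time many-one reductions.
\end{theorem}

Only the received word depends on the instance being reduced. So unless $\mathrm{NP}\subseteq\mathrm{P}/\poly$, no polynomial-size circuit family solves \gap{d} or \bdd{d} on these codes. This answers the question of \cite{GGG18} about preprocessing. Three choices of $K$ are worth stating separately.

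\begin{corollary}\label{cor:main}
For every prime $p$ there is $\delta>0$ such that the following problems are NP-hard over fields of characteristic $p$ and size $2^{\poly(N)}$.
\begin{enumerate}[(a)]
\item For $K=\lfloor\rho N\rfloor$, with any fixed rationals $\rho,\epsilon\in(0,1)$: distinguish $\agr_K(y)\ge K+N^{1-\epsilon}$ from $\agr_K(y)=K$.
\item For $K=N-\lceil\sqrt N\rceil$: distinguish $\Delta(y,RS_{\D,K})\le(1-\delta)(N-K)$ from $\Delta(y,RS_{\D,K})=N-K$.
\item For $K=\lceil\sqrt N\rceil$: distinguish $\agr_K(y)\ge(1+\delta)K$ from $\agr_K(y)=K$.
\end{enumerate}
\end{corollary}

Part (a) is Theorem~\ref{thm:main} with $\epsilon/2$ in place of $\epsilon$. Parts (b) and (c) are the case $\epsilon=1/3$, with $\delta$ halved to absorb rounding.

By (b) and (c), neither the distance to a Reed-Solomon code nor the maximum agreement has a polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. We know of no earlier constant-factor NP-hardness for either quantity. For the distance, a constant factor is the most one can prove. Unique decoding finds the nearest codeword when the distance is at most $(N-K)/2$, and otherwise interpolation is within a factor $2$ of optimal.

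At constant rate, randomness gives a larger gap.

\begin{theorem}\label{thm:random}
Fix a rational $\rho\in(0,1)$ and a prime $p$. There is $\delta>0$ such that \gap{d}, with $K=\lfloor\rho N\rfloor$ and $1\le d\le\delta N/\log N$, is NP-hard under randomized polynomial-time reductions, over fields of characteristic $p$ and size $2^{\poly(N)}$. The same holds over fields of characteristic greater than $N$ and size $2^{\poly(N)}$. The reductions never err on NO instances, and err with probability $o(1)$ on YES instances.
\end{theorem}

In characteristic at least $K$, the problem is solvable in polynomial time when $d$ is any fixed positive fraction of $N$ (see Section~\ref{sec:related}). So in characteristic greater than $N$ the range of $d$ in Theorem~\ref{thm:random} is optimal up to the factor $\log N$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our fields are extension fields of exponential size. Thus we do not improve the bound of \cite{GGG18} in the special case of prime fields, and our fields are larger than those of \cite{WZ26}. The constants $\delta$ are very small, and we have not tried to optimize them.

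\subsection{Proof Overview}

For a finite set $S$ of field elements, write
\[ \Pi_S(t)=\prod_{x\in S}(1-xt). \]
If the received word is a monic polynomial of degree $W$, then agreeing with a codeword on $S$ amounts to a congruence
\begin{equation}\label{eq:overview}
\Pi_S(t)\,E(t)\equiv U(t)\pmod{t^{h+1}},\qquad \deg E\le W-|S|,
\end{equation}
where the series $U$ records the top $h+1$ coefficients of the word. The case $E=1$ is, in large characteristic, the Moments Subset Sum problem used in \cite{GGG18,WZ26}. To obtain a gap we must also control an arbitrary cofactor $E$ of large degree. Our approach is to put the combinatorial solution into $E$ itself, so that its cost is the agreement lost.

\paragraph{Covering constraints.}
We reduce from Vertex Cover in tripartite graphs. Let $\omega\in\F_q^*$ have order $M$, where $M$ is divisible by pairwise coprime integers $M_1,M_2,M_3$. A vertex in the $i$th part is represented by a set of residue classes modulo $M_i$. An edge is represented by the $j\in\Z_M$ that belong to both of its endpoints. Let $R(t)$ be the product of $1-\omega^jt$ over all such $j$, and take $U=1/R$. Then (\ref{eq:overview}) asks for a low-degree multiple $Z=ER$ of $R$ with $Z\,\Pi_S\equiv1$. If the factors of $Z$ had to come in whole residue classes, this would be a request for a small vertex cover.

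\paragraph{Forcing whole residue classes.}
The evaluation points lie in three cosets $\theta_i\F_q^*$ inside an extension of $\F_q$ of degree $M$. The $i$th coset is fixed pointwise by a twisted Frobenius map $\tau_i$, and the same map sends $\omega^j$ to $\omega^{j-M_i}$. The three maps commute. Hence the operator $(1-\tau_1)(1-\tau_2)(1-\tau_3)$, acting multiplicatively, kills $\Pi_S$ for every $S$, and so it kills $Z$ modulo $t^{h+1}$. When $\deg Z\le h/4$ this congruence is an identity of polynomials. It forces the multiplicity of $1-\omega^jt$ in $Z$ to be a sum of three functions of $j$, with periods $M_1$, $M_2$ and $M_3$. We read off a vertex cover from these functions.

\paragraph{Completeness and padding.}
Given a cover, Weil's bound supplies a matching set $S$ of size $O(M)$. Each of the $n$ vertices costs about $M/n$ in degree. So a gap of $\Omega(n)$ in the cover size becomes a constant-factor gap in the agreement. Finally, we multiply the word by a polynomial with linearly independent coefficients. This turns every NO instance into a deep hole, and lets us prescribe $N$ and $K$.

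\subsection{Related Work}\label{sec:related}

The link between decoding and congruences such as (\ref{eq:overview}) is standard \cite{CW07,CM07,GGG18}. Cheng and Wan \cite{CW07} used Weil's bound to write every residue class as a product of distinct linear factors, in their reduction from the discrete logarithm problem. Proposition~\ref{prop:weil} is their argument for the modulus $t^{h+1}$.

The closest work to ours is that of Wan and Zhang \cite{WZ26}. They replaced the explicit Prouhet-Tarry-Escott solutions of \cite{GGG18} by a universal pool of points, in which a completing subset only has to exist. They built the pool from directions whose powers span an extension field. Our completeness argument uses both ideas. Their soundness argument passes the first moment to a quotient space, and concerns exact solutions.

For general linear codes, the nearest codeword problem is NP-hard to approximate within every constant \cite{ABSS97}, and constant-factor hardness persists with preprocessing \cite{FM04,Reg04}. Gopalan, Khot and Saket \cite{GKS10} proved inapproximability for reconstructing multivariate polynomials over $\F_2$.

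On the algorithmic side, Guruswami and Sudan \cite{GS99} decode from agreement $\sqrt{NK}$. Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ26} recently reached agreement $K+\beta N$, for every fixed $\beta>0$, at constant rate in large characteristic; see also \cite{Jer26,HKS26}. An algorithm running in time polynomial in $N$ and $\log|\F|$ when the characteristic is at least $K$ is given in \cite[Theorem 1.1, with $s=1$]{LGZ26}, which credits an earlier one to Dao, Kominers and Thaler.

\section{Preliminaries}\label{sec:prelim}

Let $\vc(G)$ denote the minimum size of a vertex cover of a graph $G$.

\begin{fact}\label{fact:vc}
There is a rational $\eta\in(0,1)$ such that, given an $n$-vertex graph $G$, a partition of its vertices into independent sets $V_1,V_2,V_3$, and an integer $\kappa\ge0$, it is NP-hard to distinguish $\vc(G)\le\kappa$ from $\vc(G)\ge\kappa+\eta n$.
\end{fact}

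For graphs of bounded degree, without the partition, this follows from the PCP theorem \cite{AS98,ALMSS98} and \cite{PY91}. To obtain the partition, replace each edge by a path with three edges. As is well known, this raises $\vc$ by exactly the original number of edges. It multiplies the number of vertices by at most a constant. The three parts are the old vertices, the first new vertex of each path, and the second.

We fix $\eta$ from now on. We may assume $n\ge2/\eta$, by taking disjoint copies. We may also assume $\kappa\le(1-\eta)n$, since otherwise the second case is impossible.

\begin{fact}[Weil; see {\cite[Theorem 2.1]{Wan97}}]\label{fact:weil}
Let $f\in\F_q[t]$ be nonconstant, and let $\chi$ be a nontrivial character of $(\F_q[t]/f)^*$, extended by zero to nonunits. Then $\big|\sum_{b\in\F_q}\chi(t-b)\big|\le(\deg f-1)\sqrt q$.
\end{fact}

\begin{fact}[Shoup \cite{Sho90}]\label{fact:shoup}
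Given a finite field $L$ of characteristic $p$ and an integer $r\ge 1$, one can find an irreducible polynomial of degree $r$ over $L$ deterministically in time $\poly(p,r,\log|L|)$.
\end{fact}

We next make (\ref{eq:overview}) precise.

\begin{lemma}\label{lem:dictionary}
Let $L$ be a field, let $W>h\ge1$ be integers, and let $U=\sum_jU_jt^j\in1+tL[[t]]$. Put $Y(x)=\sum_{j=0}^hU_jx^{W-j}$. Then $Y$ agrees on a finite set $S\subseteq L$ with a polynomial in $L[x]$ of degree less than $W-h$ if and only if there is $E\in1+tL[t]$ with
\[ \deg E\le W-|S|\qquad\text{and}\qquad\Pi_S\,E\equiv U\pmod{t^{h+1}}. \]
\end{lemma}

\begin{proof}
As $f$ ranges over the polynomials of degree less than $W-h$, the difference $P=Y-f$ ranges over the monic polynomials of degree $W$ with $t^WP(1/t)\equiv U\pmod{t^{h+1}}$. Such a $P$ vanishes on $S$ exactly when $P=P_1\cdot\prod_{a\in S}(x-a)$ with $P_1$ monic of degree $W-|S|$. The substitution $E(t)=t^{W-|S|}P_1(1/t)$ is a bijection between these $P_1$ and the $E\in1+tL[t]$ of degree at most $W-|S|$, and it gives $t^WP(1/t)=\Pi_S\,E$.
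\end{proof}

The following lemma turns any gap in the agreement into a gap against deep holes.

\begin{lemma}[Padding]\label{lem:pad}
Let $L$ be a finite field of characteristic $p$, let $\D_0\subseteq L$ have size $N_0\ge2$, and let $N\ge N_0$. From these data one can construct an extension $\F$ of $L$ of degree $N^3$ and a set $\D\subseteq\F$ of size $N$ with the following property. Given $y_0\in L^{\D_0}$ and integers satisfying
\[ 1\le K_0\le K_1\le K<N,\qquad N_0-K_1\le N-K, \]
one can compute $y\in\F^{\D}$ such that
\begin{enumerate}[(i)]
\item $\agr_K(y)-K\ge\agr_{K_0}(y_0)-K_1$;
\item if $\agr_{K_0}(y_0)\le K_1$, then $\agr_K(y)=K$.
\end{enumerate}
Both computations take deterministic time $\poly(p,N,\log|L|)$.
\end{lemma}

\begin{proof}
Use Fact~\ref{fact:shoup} to construct $L'=L(\xi)$ of degree $N^2$ over $L$, and $\F=L'(\zeta)$ of degree $N$ over $L'$. Let
\[ \D=\D_0\cup\{\xi,\xi^2,\dots,\xi^{N-N_0}\}\subseteq L'. \]
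The new points are distinct and lie outside $L$. Put $a=K-K_1$, so that $a\le N-N_0$ and $a\le K-K_0$. Let $r(x)=\prod_{i=1}^{K-K_0}(x-\xi^i)$, and define
\[
y(x)=\begin{cases}
r(x)\,y_0(x)&\text{if }x\in\D_0,\\
0&\text{if }x=\xi^i,\ 1\le i\le a,\\
\zeta^i&\text{if }x=\xi^i,\ a<i\le N-N_0.
\end{cases}
\]
If $\deg f<K_0$, then $\deg(rf)<K$. Moreover $rf$ agrees with $y$ at $\xi,\dots,\xi^a$ and wherever $f$ agrees with $y_0$. This proves (i).

For a function $v$ on a finite set $T$ of field elements, put
\[ \lambda_T(v)=\sum_{x\in T}\frac{v(x)}{\prod_{x'\in T\setminus\{x\}}(x-x')}. \]
This is the coefficient of $x^{|T|-1}$ in the polynomial of degree less than $|T|$ that interpolates $v$ on $T$.

To prove (ii), suppose that $\agr_K(y)>K$. Then $\lambda_{T'}(y)=0$ for some $T'\subseteq\D$ of size $K+1$. The coefficients of this linear relation are nonzero elements of $L'$, and $1,\zeta,\dots,\zeta^{N-1}$ are linearly independent over $L'$. So $T'$ contains no $\xi^i$ with $i>a$. Write $T'=T\cup B$ with $T\subseteq\D_0$ and $B\subseteq\{\xi,\dots,\xi^a\}$. Then $|T|\ge K+1-a=K_1+1$. Let
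\[ r_1(x)=r(x)\Big/\prod_{b\in B}(x-b)=\sum_{i=0}^jc_ix^i,\qquad j=K-K_0-|B|=|T|-1-K_0. \]
Since $y$ vanishes on $B$,
\[ 0=\lambda_{T'}(y)=\lambda_T(r_1y_0)=\sum_{i=0}^jc_i\,\lambda_T(x^iy_0). \]
The roots of $r_1$ are powers of $\xi$ with $j$ distinct exponents between $1$ and $N-1$. Up to sign, $c_{j-i}$ is therefore a monic polynomial in $\xi$ over $L$ whose degree is the sum of the $i$ largest exponents. These degrees are distinct and less than $N^2$, so $c_0,\dots,c_j$ are linearly independent over $L$. Each $\lambda_T(x^iy_0)$ lies in $L$, and hence vanishes for $0\le i\le j$.

Let $f$ be the polynomial of degree less than $|T|$ that interpolates $y_0$ on $T$. If $\deg f\ge K_0$, then $i=|T|-1-\deg f$ lies between $0$ and $j$, and $\lambda_T(x^iy_0)$ is the leading coefficient of $f$, which is nonzero. So $\deg f<K_0$, and $\agr_{K_0}(y_0)\ge|T|>K_1$.
\end{proof}

\section{Reduction from Vertex Cover to Gap Decoding}\label{sec:reduction}

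The evaluation points will come from auxiliary sets of the following kind.

\begin{definition}\label{def:universal}
A set $F\subseteq\F_q^*$ is {\em $(h,m,w)$-universal} if for every $U\in1+t\F_q[[t]]$ and each $w'\in\{w,\,|F|-w\}$ there is $T\subseteq F$ with $|T|=w'$ and $\Pi_T(t)\equiv U(t^m)\pmod{t^{h+1}}$.
\end{definition}

A {\em gadget for $(N,K)$} consists of a field $\F_q$, integers $M,M_1,M_2,M_3,w\ge2$, and sets $F_1,F_2,F_3\subseteq\F_q^*$ with the three properties below. We write $m_i=M/M_i$ and $N_0=|F_1|+|F_2|+|F_3|$.

\begin{description}
\item[Property (1):] $M_1,M_2,M_3$ are pairwise coprime divisors of $M$, and $M$ divides $q-1$.
\item[Property (2):] Each $F_i$ is $(4M,m_i,w)$-universal.
\item[Property (3):] $2M\le w\le|F_i|/2$ for each $i$. Also $4w\le\min\{K,N-K\}$ and $N_0\le N/2$.
\end{description}

The next lemma is proved in Section~\ref{sec:verify}.

\begin{lemma}\label{lem:gadget}
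For every prime $p$ and rational $0<\epsilon<1/2$ there is $c>0$ such that the following holds. For all large $N$ and all $K$ with $N^\epsilon\le K\le N-N^\epsilon$, one can construct in deterministic time $\poly(N)$ a gadget for $(N,K)$ of characteristic $p$ with
\[ q\le N^{510},\qquad \min_iM_i\ge N^c,\qquad M\ge c\cdot\min\{K,\ N-K,\ N^{1-\epsilon}\}. \]
\end{lemma}

\begin{lemma}[Main]\label{lem:main}
From a gadget one can construct an extension $L$ of $\F_q$ of degree $M$ and a set $\D_0\subseteq L$ of size $N_0$ with the following property. Let $g=\lfloor\eta M/2\rfloor$ and $A\in\{3w,\ N_0-3w\}$. Let $(G,\kappa)$ be an instance as in Fact~\ref{fact:vc}, with $n\ge2/\eta$, $\kappa\le(1-\eta)n$ and $n^2\le\min_iM_i$. Then one can compute $y_0\in L^{\D_0}$ and an integer $1\le K_0\le A-g$ such that
\begin{itemize}
\item[] {\em (Completeness)} if $\vc(G)\le\kappa$, then $\agr_{K_0}(y_0)\ge A$;
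\item[] {\em (Soundness)} if $\vc(G)\ge\kappa+\eta n$, then $\agr_{K_0}(y_0)\le A-g$.
\end{itemize}
The computations take deterministic time $\poly(q)$. Property (2) is needed only for completeness.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $N$, take the gadget of Lemma~\ref{lem:gadget}, the pair $(L,\D_0)$ of Lemma~\ref{lem:main}, and the pair $(\F,\D)$ of Lemma~\ref{lem:pad}. Let $\mathcal{C}_N=RS_{\D,K}$. This code is computed from $N$ alone, and $|\F|=q^{MN^3}=2^{O(N^4\log N)}$.

Given $(G,\kappa)$, choose a large $N=\poly(n)$ with $N^c\ge n^2$. Let $A=3w$ if $K\le N/2$, and $A=N_0-3w$ otherwise. Put $K_1=A-g$. We check the hypotheses of Lemma~\ref{lem:pad}, using Property (3) and $g\le M\le w$.
\begin{itemize}
\item If $K\le N/2$, then $K_1\le3w\le K$ and $N_0-K_1\le N/2\le N-K$.
\item If $K>N/2$, then $K_1\le N_0\le K$ and $N_0-K_1=3w+g\le N-K$.
\end{itemize}
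Compute $(y_0,K_0)$ by Lemma~\ref{lem:main}, and then $y$ by Lemma~\ref{lem:pad}. If $\vc(G)\le\kappa$, then $\agr_K(y)\ge K+A-K_1=K+g$. If $\vc(G)\ge\kappa+\eta n$, then $\agr_{K_0}(y_0)\le K_1$, so $y$ is a deep hole. This is a reduction to \gap{d} for every $1\le d\le g$, and the theorem follows with $\delta=\eta c/4$.
\end{proof}

The soundness proof uses the following proposition, proved in Section~\ref{sec:helpers}. For $I\subseteq\{1,2,3\}$ we write $M_I=\sum_{i\in I}M_i$.

\begin{proposition}\label{prop:periodic}
Let $M_1,M_2,M_3$ be pairwise coprime divisors of $M$. Suppose that $z:\Z_M\to\Z_{\ge0}$ satisfies $\sum_jz(j)<M$ and
\begin{equation}\label{eq:difference}
\sum_{I\subseteq\{1,2,3\}}(-1)^{|I|}z(j+M_I)=0\qquad\text{for all }j\in\Z_M.
\end{equation}
Then $z(j)=\sum_{i=1}^3z_i(j\bmod M_i)$ for some functions $z_i:\Z_{M_i}\to\Z_{\ge0}$, each of which takes the value $0$.
\end{proposition}

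\begin{proof}[Proof of Lemma~\ref{lem:main}]
Throughout this proof, congruences between power series are modulo $t^{4M+1}$.

\medskip\noindent{\bf The evaluation points.}
Find a generator $\gamma$ of $\F_q^*$ by exhaustive search. Then $\omega=\gamma^{(q-1)/M}$ has order $M$. A root $\theta$ of $x^M-\gamma$ satisfies $\theta^q=\omega\theta$, so it has $M$ distinct conjugates over $\F_q$. Hence $x^M-\gamma$ is irreducible, and we take $L=\F_q(\theta)$. The elements $\theta_i=\theta^{M_i}$ satisfy
\begin{equation}\label{eq:theta}
\theta_i^{m_i}=\gamma,\qquad\theta_i^q=\omega^{M_i}\theta_i.
\end{equation}
Let
\[ \D_0=\theta_1F_1\cup\theta_2F_2\cup\theta_3F_3. \]
For $x\in\theta_iF_i$, the element $x^{q-1}=\omega^{M_i}$ has order $m_i$. These three orders are distinct, so the union is disjoint and $|\D_0|=N_0$.

\medskip\noindent{\bf The received word.}
For each $i$, assign to the vertices $v\in V_i$ pairwise disjoint sets $B_v\subseteq\Z_{M_i}$ of size $\lfloor M_i/n\rfloor$, and put $J_v=\{j\in\Z_M: j\bmod M_i\in B_v\}$. Since $|J_v|=m_i\lfloor M_i/n\rfloor$ and $m_i\le M/n^2$,
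\begin{equation}\label{eq:weight}
\frac Mn\Big(1-\frac1n\Big)\le|J_v|\le\frac Mn.
\end{equation}
Define
\[ X=\bigcup_{uv\text{ an edge of }G}(J_u\cap J_v),\qquad R(t)=\prod_{j\in X}(1-\omega^jt), \]
\[ W=A+\lfloor\kappa M/n\rfloor-|X|,\qquad K_0=W-4M. \]
Property (3) gives $A\ge3w\ge6M$. Also $|W-A|\le M$. So $M\le K_0\le A-3M\le A-g$. Let $y_0$ be the restriction to $\D_0$ of the polynomial $Y$ of Lemma~\ref{lem:dictionary}, with $h=4M$ and $U=1/R$. Put $Z=ER$ in that lemma. It says that $y_0$ agrees on $S\subseteq\D_0$ with a polynomial of degree less than $K_0$ if and only if there is $Z\in1+tL[t]$ with
\begin{equation}\label{eq:key}
R\mid Z,\qquad \deg Z\le A-|S|+\lfloor\kappa M/n\rfloor,\qquad Z\,\Pi_S\equiv1.
\end{equation}

\medskip\noindent{\bf Completeness.}
Let $C$ be a vertex cover with $|C|\le\kappa$. Put $Z=Z_1Z_2Z_3$, where
\[ Z_i(t)=\prod_{v\in C\cap V_i}\ \prod_{j\in J_v}(1-\omega^jt)=\prod_{v\in C\cap V_i}\ \prod_{b\in B_v}\big(1-\omega^{bm_i}t^{m_i}\big). \]
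The second equality holds because the elements $\omega^j$ with $j\equiv b\pmod{M_i}$ form a coset of the $m_i$th roots of unity. Since $C$ is a cover, $X\subseteq\bigcup_{v\in C}J_v$, and so $R\mid Z$. By (\ref{eq:weight}), $\deg Z\le\lfloor\kappa M/n\rfloor$.

Write $Z_i(t)=P_i(t^{m_i})$ with $P_i\in1+t\F_q[t]$. Property (2), applied to the series $1/P_i(t/\gamma)$, gives $T_i\subseteq F_i$ with
\[ \Pi_{T_i}(t)\equiv1/P_i(t^{m_i}/\gamma). \]
We take $|T_i|=w$ for all $i$ if $A=3w$, and $|T_i|=|F_i|-w$ for all $i$ otherwise. Substituting $\theta_it$ for $t$ and using (\ref{eq:theta}) gives $\Pi_{\theta_iT_i}\equiv1/Z_i$. So $S=\bigcup_i\theta_iT_i$ has size $A$ and satisfies (\ref{eq:key}).

\medskip\noindent{\bf Soundness.}
Suppose that $\agr_{K_0}(y_0)>A-g$. We construct a cover with fewer than $\kappa+\eta n$ vertices. There are $S\subseteq\D_0$ and $Z$ satisfying (\ref{eq:key}) with $|S|>A-g$. Hence
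\begin{equation}\label{eq:degree}
\deg Z<\Big(\kappa+\frac{\eta n}2\Big)\frac Mn<M.
\end{equation}
For $i=1,2,3$, define a ring automorphism $\tau_i$ of $L[t]$ by
\[ \tau_i\Big(\sum_rc_rt^r\Big)=\sum_rc_r^q\,\omega^{-rM_i}\,t^r. \]
These maps preserve degrees and congruences modulo $t^{4M+1}$. They commute because $\omega^q=\omega$. By (\ref{eq:theta}),
\begin{equation}\label{eq:action}
\tau_i(1-\theta_iat)=1-\theta_iat\quad(a\in\F_q),\qquad\tau_i(1-\omega^jt)=1-\omega^{j-M_i}t.
\end{equation}
For $I\subseteq\{1,2,3\}$, let $\tau_I$ be the composition of the $\tau_i$ with $i\in I$. For $P\in L[t]$, put
\[ P^+=\prod_{|I|\text{ even}}\tau_I(P),\qquad P^-=\prod_{|I|\text{ odd}}\tau_I(P). \]
Both operations are multiplicative. If $\tau_i(P)=P$ for some $i$, then $P^+=P^-$, as one sees by pairing each $I$ not containing $i$ with $I\cup\{i\}$. By (\ref{eq:action}) this applies to each factor $1-xt$ of $\Pi_S$. So $\Pi_S^+=\Pi_S^-$.

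From $Z\,\Pi_S\equiv1$ we get $Z^+\Pi_S^+\equiv1\equiv Z^-\Pi_S^-$, and therefore $Z^+\equiv Z^-$. Both sides have degree $4\deg Z<4M$, so
\[ Z^+=Z^-\quad\text{in }L[t]. \]
Let $z(j)$ be the multiplicity of the factor $1-\omega^jt$ in $Z$. By (\ref{eq:action}), its multiplicity in $\tau_I(Z)$ is $z(j+M_I)$. Comparing its multiplicities in $Z^+$ and $Z^-$ gives (\ref{eq:difference}). Also $\sum_jz(j)\le\deg Z<M$. Let $z_1,z_2,z_3$ be the functions given by Proposition~\ref{prop:periodic}, and define
\[ C=\bigcup_{i=1}^3\{v\in V_i: z_i(b)\ge1\text{ for all }b\in B_v\}. \]

We claim that $C$ is a vertex cover. Suppose that an edge $uv$ has no endpoint in $C$. By symmetry, assume $u\in V_1$ and $v\in V_2$. There are $b_1\in B_u$, $b_2\in B_v$ and $b_3\in\Z_{M_3}$ with $z_i(b_i)=0$ for each $i$. The Chinese Remainder Theorem gives $j\in\Z_M$ with $j\equiv b_i\pmod{M_i}$ for each $i$. Then $j\in X$ and $z(j)=0$, which contradicts $R\mid Z$.

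Finally, since the sets $B_v$ in each part are disjoint, (\ref{eq:weight}) and $|C|\le n$ give
\[ \deg Z\ge\sum_jz(j)=\sum_{i=1}^3m_i\sum_{b\in\Z_{M_i}}z_i(b)\ge\sum_{v\in C}|J_v|\ge(|C|-1)\frac Mn. \]
With (\ref{eq:degree}) this yields $|C|<\kappa+\eta n/2+1\le\kappa+\eta n$.
\end{proof}

\subsection{Constructing the auxiliary sets}\label{sec:construct}

The basic source of universal sets is the following consequence of Weil's bound, proved in Section~\ref{sec:helpers}.

\begin{proposition}\label{prop:weil}
If $h\ge3$ and $q\ge(2h)^4$, then $\F_q^*$ is $(h,1,5h)$-universal.
\end{proposition}

Taking $F_i=\F_q^*$ would make the gap only a small power of $N$. We instead apply the proposition in a subfield, to $4M_i$ coefficients, and pull back along $x\mapsto x^{m_i}$.

Fix a prime $\ell>17$ with $(1-\epsilon)(\ell+22)<\ell+6$, and put $s=30\ell$. For a power $Q$ of $p$, write $[r]=(Q^r-1)/(Q-1)$, and set
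\begin{equation}\label{eq:parameters}
M_1=[2],\quad M_2=[3],\quad M_3=[5],\quad M=[2][3][5][\ell],\quad q_0=Q^{17},\quad q=q_0^s=Q^{510\ell}.
\end{equation}
Let $\gamma$ generate $\F_q^*$, and let $\alpha=\gamma^M$. Define
\[ F_i=\Big\{x\in\F_q^*:\ x^{m_i}\in\bigcup_{a=0}^{s-1}\alpha^a\,\F_{q_0}^*\Big\},\qquad w=20sM. \]
Finally, let $\mu=\min\{K,N-K,N^{1-\epsilon}\}$, and choose $Q$ to be the largest power of $p$ with $1280\,s\,Q^{\ell+6}\le\mu$.

\section{Verifying Properties (1), (2), (3)}\label{sec:verify}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
We use the construction of Section~\ref{sec:construct}. Since $Q^{r-1}\le[r]\le2Q^{r-1}$,
\begin{equation}\label{eq:sizes}
Q\le M_i\le2Q^4,\qquad Q^{\ell+6}\le M\le16\,Q^{\ell+6}.
\end{equation}
By maximality, $Q^{\ell+6}>\mu/(1280\,s\,p^{\ell+6})$. As $\mu\ge N^\epsilon$, this gives the lower bounds on $M$ and on the $M_i$. It also lets us assume $Q\ge2^{16}$. Since $Q^\ell\le N$, we have $q\le N^{510}$, so the field, the generator and the sets $F_i$ can be found by exhaustive search.

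\medskip\noindent{\bf Property (1).}
We have $\gcd([a],[b])=[\gcd(a,b)]$. So $[2],[3],[5],[17],[\ell]$ are pairwise coprime divisors of $[510\ell]$. It follows that $M$ divides $[510\ell]/[17]=(q-1)/(q_0-1)$, which proves Property (1).

This also shows that every element of $\F_{q_0}^*$ is an $M$th power in $\F_q$. The same is true of $\alpha$. Hence every element of $\alpha^a\F_{q_0}^*$ has exactly $m_i$ preimages in $\F_q^*$ under $x\mapsto x^{m_i}$.

\medskip\noindent{\bf Property (2).}
Fix $i$ and put $h=4M_i$. For $1\le j\le h$, the order of $\alpha^j=\gamma^{jM}$ is at least $(q-1)/(4M^2)$, which exceeds $\sqrt q$ by (\ref{eq:sizes}). So $\alpha^j$ lies in no proper subfield of $\F_q$, and
\begin{equation}\label{eq:basis}
1,\alpha^j,\alpha^{2j},\dots,\alpha^{(s-1)j}\quad\text{is a basis of $\F_q$ over $\F_{q_0}$.}
\end{equation}
The case $j=1$ shows that the $s$ cosets $\alpha^a\F_{q_0}^*$ are disjoint. Thus $|F_i|=s\,m_i(q_0-1)$.

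Let $U\in1+t\F_q[[t]]$. We claim that there are $U_0,\dots,U_{s-1}\in1+t\F_{q_0}[t]$ with
\[ U(t)\equiv\prod_{a=0}^{s-1}U_a(\alpha^at)\pmod{t^{h+1}}. \]
Start with $U_a=1$ for all $a$. Suppose that the ratio of the left side to the right side is $1+bt^j$ modulo $t^{j+1}$, where $1\le j\le h$. By (\ref{eq:basis}) we can write $b=\sum_ab_a\alpha^{aj}$ with $b_a\in\F_{q_0}$. Multiplying each $U_a$ by $1+b_at^j$ makes the ratio $1$ modulo $t^{j+1}$. The claim follows by induction on $j$.

By (\ref{eq:sizes}), $(2h)^4\le2^{16}Q^{16}\le q_0$. So Proposition~\ref{prop:weil} gives sets $T_a\subseteq\F_{q_0}^*$ with $\Pi_{T_a}\equiv U_a\pmod{t^{h+1}}$. We may take them all of size $20M_i$, or all of size $q_0-1-20M_i$. Let $T\subseteq F_i$ be the preimage of $\bigcup_a\alpha^aT_a$ under $x\mapsto x^{m_i}$. Its size is $20sM=w$ in the first case and $|F_i|-w$ in the second. Since $m_ih=4M$,
\[ \Pi_T(t)=\prod_{a=0}^{s-1}\Pi_{T_a}(\alpha^at^{m_i})\equiv U(t^{m_i})\pmod{t^{4M+1}}. \]

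\medskip\noindent{\bf Property (3).}
Clearly $w\ge2M$. The inequality $w\le|F_i|/2$ is equivalent to $40M_i\le q_0-1$, which follows from (\ref{eq:sizes}). Next,
\[ 4w=80sM\le1280\,s\,Q^{\ell+6}\le\mu\le\min\{K,N-K\}. \]
Finally, $m_i\le M/Q$ and $Q^{\ell+6}\le N^{1-\epsilon}$, so by the choice of $\ell$,
\[ N_0\le3sMQ^{16}\le48\,s\,Q^{\ell+22}\le48\,s\,N^{(1-\epsilon)(\ell+22)/(\ell+6)}=o(N).\qedhere \]
\end{proof}

\section{Proofs of the Helper Propositions}\label{sec:helpers}

\begin{proof}[Proof of Proposition~\ref{prop:periodic}]
Expand $z=\sum_\psi\hat z(\psi)\,\psi$ in the complex characters of $\Z_M$. Equation (\ref{eq:difference}) says that
\[ \hat z(\psi)\prod_{i=1}^3\big(1-\psi(M_i)\big)=0\qquad\text{for every }\psi. \]
So every character that occurs in $z$ has period $M_i$ for some $i$. Group the characters accordingly, take real parts, and subtract from each of the three resulting functions its minimum. This gives
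\[ z(j)=z_0+\sum_{i=1}^3z_i(j\bmod M_i), \]
where $z_0$ is a real constant and $z_1,z_2,z_3$ are real functions with minimum $0$. By the Chinese Remainder Theorem, every triple of residues comes from some $j$. Hence $z_0$ is a value of $z$, and so is $z_0+z_i(b)$ for every $i\in\{1,2,3\}$ and $b\in\Z_{M_i}$. It follows that $z_0$ and all the $z_i(b)$ are nonnegative integers. Finally $z_0M\le\sum_jz(j)<M$, so $z_0=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weil}]
Let $\Gamma$ be the multiplicative group of $1+t\F_q[[t]]$ modulo $t^{h+1}$. It has order $q^h$, and $(\F_q[t]/t^{h+1})^*=\F_q^*\times\Gamma$. Let $\chi$ be a nontrivial character of $\Gamma$, extended trivially on $\F_q^*$. Then $\chi(t-b)=\chi(1-t/b)$ for $b\ne0$, and $\chi(t)=0$. By Fact~\ref{fact:weil}, the average $\beta_\chi=\E_{a\in\F_q^*}\,\chi(1-at)$ satisfies
\begin{equation}\label{eq:bias}
|\beta_\chi|\le\frac{h\sqrt q}{q-1}\le\frac{2h}{\sqrt q}\le q^{-1/4}\le\frac12.
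\end{equation}
Let $a_1,\dots,a_r$ be independent and uniform in $\F_q^*$, with $r\ge4h+1$. For every $U\in\Gamma$, orthogonality of characters gives
\begin{equation}\label{eq:mixing}
\Big|\,q^h\Pr\Big[\prod_{j=1}^r(1-a_jt)=U\text{ in }\Gamma\Big]-1\Big|\le\sum_{\chi\ne1}|\beta_\chi|^r\le q^{h-r/4}\le\frac12.
\end{equation}
Take $r=5h$. The product equals $U$ with probability at least $\frac12q^{-h}$. For $j\ne j'$, condition on $a_j$ and $a_{j'}$, and apply (\ref{eq:mixing}) to the other $5h-2\ge4h+1$ factors. This shows that the product equals $U$ and $a_j=a_{j'}$ with probability at most $\frac32q^{-h}/(q-1)$. Since $3\binom{5h}2<16h^4-1\le q-1$, some outcome has product $U$ and distinct entries. This gives a set of size $5h$. For size $q-1-5h$, apply the same result to $\Pi_{\F_q^*}/U$ and take the complement.
\end{proof}

\section{Random Auxiliary Sets and the Gap $N/\log N$}\label{sec:random}

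A random set of size $O(h\log q)$ is already universal. The proof is a standard character argument for random subset sums, in the spirit of Erd\H{o}s and R\'enyi \cite{ER65}.

\begin{proposition}\label{prop:random}
Let $h\ge3$, $q\ge(2h)^4$ and $w=4(h+1)\lceil\log_2q\rceil$. Choose $a_1,a_1',\dots,a_w,a_w'$ independently and uniformly from $\F_q^*$. With probability at least $1-(2w^2+1)/(q-1)$, these elements are distinct and form an $(h,1,w)$-universal set.
\end{proposition}

\begin{proof}
Two of the elements coincide with probability at most $2w^2/(q-1)$. Let
\[ \Phi=\sum_{\chi\ne1}\ \prod_{j=1}^w\Big|\frac{\chi(1-a_jt)+\chi(1-a_j't)}2\Big|, \]
where $\chi$ ranges over the nontrivial characters of $\Gamma$. By (\ref{eq:bias}), each factor has mean square $(1+|\beta_\chi|^2)/2\le5/8$. The $w$ factors are independent, so
\[ \E\,\Phi\le q^h(5/8)^{w/2}\le q^h\,2^{-w/4}\le1/q. \]
Thus $\Phi<1$ except with probability at most $1/q$. Fix an outcome with distinct elements and $\Phi<1$, and form $T$ by picking one element from each pair at random. By orthogonality, $\Pi_T$ equals any given $U\in\Gamma$ with probability at least $q^{-h}(1-\Phi)>0$. Both sizes required by Definition~\ref{def:universal} equal $w$.
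\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $c_0>0$ be a small rational constant depending on $\rho$. We first choose the integers and the field.
\begin{itemize}
\item For fixed characteristic $p$, use (\ref{eq:parameters}) with $\ell=19$. Let $Q$ be the largest power of $p$ for which $M\le c_0N/\log N$.
\item For large characteristic, let $(M_1,M_2,M_3)=(2Q-1,\,2Q,\,2Q+1)$ and $M=M_1M_2M_3$. Let $Q$ be the largest integer for which $M\le c_0N/\log N$, and let $q$ be the least prime congruent to $1$ modulo $MN^4$. By Linnik's theorem \cite{Lin44}, the least prime congruent to $1$ modulo an integer $r\ge2$ is at most $r^{O(1)}$. So $q$ can be found in time $\poly(N)$.
\end{itemize}
In both cases Property (1) holds. For large $N$ we also have $M=\Omega(N/\log N)$, $\min_iM_i\ge N^{\Omega(1)}$ and $N^4\le q\le N^{C}$, where $C$ is an absolute constant. In the first case these bounds follow from (\ref{eq:sizes}).

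Apply Proposition~\ref{prop:random} with $h=4M$. This is allowed because $2h\le N$ for large $N$. Here $w=O(c_0N)$ with an absolute implied constant, so we can fix $c_0$ such that $6w\le\min\{K,N-K\}$ for large $N$.

If two sampled elements coincide, output the word $x^K$ on any $N$ points of $\F_q$, which is a deep hole. Otherwise let $F_1=F_2=F_3$ be the sampled set. Then $|F_i|=2w$ and $N_0=6w\le N/2$, so Property (3) holds. An $(h,1,w)$-universal set is $(h,m,w)$-universal for every $m$. Hence with probability $1-O(N^{-2})$ the elements are distinct and Property (2) holds too.

Now argue as in the proof of Theorem~\ref{thm:main}, with $N=\poly(n)$ large enough that $\min_iM_i\ge n^2$. The gap is $g=\lfloor\eta M/2\rfloor=\Omega(N/\log N)$. Soundness does not use Property (2), so NO instances are always mapped to deep holes.
\end{proof}

\section{Conclusion}

If $\mathrm{P}\ne\mathrm{NP}$, the best polynomial-time approximation factor for the distance to a Reed-Solomon code lies between $1+\delta$ and $2$. It would be interesting to determine it. Our proof needs long Frobenius orbits, and therefore extension fields of large degree. We do not know whether constant-factor hardness holds over prime fields or over fields of polynomial size. We also leave open the derandomization of Theorem~\ref{thm:random}, which would follow from explicit $(h,1,w)$-universal sets of size $O(h\log q)$.

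\end{document}
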